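# Robust Mahalanobis Metric Learning in Polynomial Time via Spectral Reweighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ihara Centurion, Mohammadi, Sgherzi and Sidiropoulos showed that a Mahalanobis metric can be learned under adversarial label noise when the dimension is fixed. We study the problem in unbounded dimension, for arbitrary points and arbitrary pair or triplet constraints. Suppose that an adversary corrupts at most an $\eta$ fraction of the labels at each of the $n$ points. We give a deterministic polynomial-time algorithm that satisfies all but an $O(\eta\log n/\gamma)$ fraction of the constraints, up to distortion $1+\gamma$. When all pairs, or the edges of a good expander, are labeled, the error drops to $O(\eta\log(1/\eta)/\gamma)$. Conversely, at $\eta=2/\log_2 n$ it is NP-hard to beat the trivial accuracy $1/2$ by any constant, even with exponential distortion. The noise rate that can be tolerated in polynomial time is therefore $\Theta(1/\log n)$, unless P = NP. We also show that the per-point bound and the distortion are both necessary. Our main tool is that every graph of average degree $CK\log n$ has a reweighted subgraph of algebraic connectivity at least $K$.

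## 1 Introduction

Metric learning seeks a distance function that agrees with given similarity information. In the Mahalanobis case, the input is a set $X\subset\mathbb Q^d$ of $n$ points and a list of $m$ constraints on an unknown matrix $G\in\mathbb R^{d\times d}$. We allow *similarity*, *dissimilarity* and *triplet* constraints, which have the respective forms

$$\|Gp-Gq\|\le u,\tag{1}$$
$$\|Gp-Gq\|\ge \ell,\tag{2}$$
$$\|Gp-Gq\|<\rho\,\|Gp-Gr\|.\tag{3}$$

Here $p,q,r\in X$ are distinct. Each constraint may have its own positive threshold, whose square is rational. Algorithms output $A=G^TG$.

A constraint is *$\alpha$-satisfied* if it holds after $u,\ell,\rho$ are replaced by $\alpha u,\ \ell/\alpha,\ \alpha\rho$. The *constraint graph* $H$ is the multigraph with one edge $\{p,q\}$ for each constraint. We write $\lambda_2(H)$ for the second largest eigenvalue of its normalized adjacency matrix, ignoring isolated vertices.

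Ihara Centurion et al. [1] proposed to resist adversarial labels by directly minimizing the number of violated constraints. They obtained an approximation scheme whose running time is exponential in the dimension, and they asked about triplets. For arbitrary data, the polynomial-time guarantees that we know of treat $A$ as a halfspace in $\Theta(d^2)$ dimensions, and so amplify the noise by a factor of about $d^2$ [8]. This leaves a basic question: how much adversarial label noise can be tolerated efficiently in high dimension, with no assumption on the points?

### 1.1 Our Contribution

The answer depends on how the false labels are spread over the points. We say that $G^*$ has *local error* $\eta$ if, for every $p\in X$, it violates at most an $\eta$ fraction of the constraints that mention $p$. Subject to this bound, the false labels can be chosen with full knowledge of the instance. A pair that is falsely labeled similar can be arbitrarily far apart.

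Below, $\gamma\in(0,1]$ and $\eta\in(0,1/2]$ are rational and part of the input. All implied constants in the first two theorems are absolute.

**Theorem 1.1.** *There is a deterministic polynomial-time algorithm which, given an instance that admits a map of local error $\eta$, computes a map that $(1+\gamma)$-satisfies all but an*
$$O\left(\frac{\eta\log n}{\gamma}\right)$$
*fraction of the constraints. If there are no triplets and $\lambda_2(H)\le\eta$, then the fraction is $O(\eta\log(1/\eta)/\gamma)$.*

The second bound applies when all pairs are labeled. It also applies, with high probability, to random regular graphs of any fixed degree at least $5/\eta^2$ [23]. In these cases a constant rate of adversarial noise is tolerated, whatever $n$ and $d$ are.

The distortion is harmless when the true metric has a gap. If $\ell>(1+\gamma)^2u$, then one threshold separates all the $(1+\gamma)$-satisfied pairs. For triplets with $\rho=1/(1+\gamma)$, the $(1+\gamma)$-satisfied ones are ordered correctly, and scaling $G$ gives them any additive margin. This is the form of constraint asked about in [1].

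Theorem 1.1 follows from a guarantee that holds for every instance and assigns a price to each kind of error.

**Theorem 1.2.** *There is a deterministic polynomial-time algorithm which, given an instance and rational budgets $f_p\ge0$ for $p\in X$, with sum $F$, computes a map $G$ with the following property. Let $G^*$ be any map. Split the similarity and triplet constraints that it violates into $B_1$ and $B_2$, so that each $p$ is incident to at most $f_p$ edges of $B_1$. Let $B_3$ be the set of dissimilarity constraints that it violates. Then $G$ $(1+\gamma)$-satisfies all but*
$$O\left(\frac{F\log n+d\,|B_2|+|B_3|}{\gamma}\right)$$
*constraints. If $f_p=\eta\deg_H(p)$ and $\lambda_2(H)\le\eta$, then $\log n$ can be replaced by $\log(1/\eta)$.*

With $f=0$, this is a bicriteria $O(d/\gamma)$-approximation for the objective of [1]. For pair constraints on a regular graph, it shows that poisoning $t$ points completely adds $O(dt/(\gamma n))$ to the error in Theorem 1.1.

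For pair constraints, accuracy $1/2$ is trivial: take $G=0$ or a large multiple of the identity. Our last theorem shows that the logarithm, the per-point bound and the distortion are each necessary.

**Theorem 1.3.** *For all constants $\delta,c>0$, the following tasks are NP-hard for instances with pair constraints only.*

*(a) Given that some map has local error $2/\log_2n$, find a map that $2^n$-satisfies a $1/2+\delta$ fraction of the constraints.*

*(b) Given that all pairs are labeled according to two equal classes, and that some map satisfies every constraint once at most $n/\log^c n$ points are deleted, find a map that $2^n$-satisfies a $1/2+\delta$ fraction.*

*(c) Given that $\lambda_2(H)\le0$ and that some map has local error $1/\log^c n$, find a map that satisfies a $3/4+\delta$ fraction with no distortion.*

*Parts (a) and (b) use a single value of $u$ and a single value of $\ell$.*

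### 1.2 Related Work

ITML [3] and LMNN [4] optimize convex surrogates, and Huang et al. [5] optimize a robust version of such a surrogate. Jain, Mason and Nowak [6] and Alishahi, Little and Phillips [7] give guarantees under independent random noise. For Gaussian data, quadratic threshold functions can be learned improperly under adversarial noise [9]. We make no distributional assumption. The relaxation by distortion is used in [2].

Per-point bounds on corruption are standard in robust matrix decomposition [10] and location recovery [11]. The closest combinatorial work concerns connectivity under bounded-degree edge faults, and is due to Bodwin, Haeupler and Parter [12] and Parter and Tzalik [13]. Expanders are used against such faults in [12]. Both papers use hypercubes as extremal examples, and we borrow this idea in Theorem 1.3(a). Our encoding of Label Cover by linear equations follows Arora et al. [20].

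The usual way to find a subgraph with a spectral gap is expander decomposition followed by Cheeger's inequality; see [14] for recent progress on the decomposition. This route loses $\log^2 n$. We lose only $\log n$, by allowing vertex weights and using an entropy potential. The argument is in the spirit of Rothaus's variational treatment of log-Sobolev inequalities [15] and of localization schemes [16].

Lemma 2.4 is a form of known results on outlier removal and Forster decomposition [17, 18], and we prove it for completeness. Reweighting examples to obtain a separation oracle has been used for Massart noise [19].

### 1.3 Organization

Section 2 gives the algorithm and proves Theorems 1.1 and 1.2. Section 3 proves Theorem 1.3. Section 4 lists the remaining questions.

## 2 Mahalanobis Metric Learning as a Cutting-Plane Problem

We first define a kind of weighted sum of constraints that remains approximately true even when some of its terms are false. We then show that every large set of constraints supports such a sum, and use these sums as cutting planes.

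### 2.1 Safe Weightings

Let $\mathcal S$ be the set of similarity and triplet constraints, and $\mathcal D$ the set of dissimilarity constraints. For a constraint $e$ with edge $\{p,q\}$, put $v_e=p-q$ and $Q_e(A)=v_e^TAv_e$. For $e\in\mathcal S$, let $R_e(A)$ be the square of its right-hand side, namely $u_e^2$ or $\rho_e^2(p-r)^TA(p-r)$. The function $R_e$ is affine, nonnegative on positive semidefinite matrices, and monotone in the semidefinite order.

A *weighting* is a nonzero vector $w\in\mathbb Q_{\ge0}^{\mathcal S}$. For rational $\varepsilon\in(0,1)$, it is *$\varepsilon$-safe* for $B\subseteq\mathcal S$ if

$$\sum_{e\in B}w_eQ_e(A)\le\varepsilon\sum_{e\in\mathcal S}w_eQ_e(A)\qquad\text{for all }A\succeq0.\tag{4}$$

If $A^*$ satisfies every constraint of $\mathcal S\setminus B$, this gives $(1-\varepsilon)\sum w_eQ_e(A^*)\le\sum w_eR_e(A^*)$. So a safe weighting of constraints that the current guess violates by enough slack separates that guess from $A^*$. Since $B$ is unknown, we need one weighting that is safe for every admissible $B$.

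We use the ellipsoid method in the following form.

**Lemma 2.1** ([22], Theorem 3.2.1). *Let $\mathcal K\subset\mathbb R^N$ be a closed convex set of volume at least $2^{-b}$, contained in the ball of radius $2^b$ about the origin. Suppose that an oracle, given a rational point, either stops or returns a rational linear inequality that holds on $\mathcal K$ and fails at the point. Then the ellipsoid method makes the oracle stop within $\mathrm{poly}(N,b)$ queries, each of $\mathrm{poly}(N,b)$ bits, in oracle-polynomial time.*

### 2.2 A Spectral Construction

We call the setting $f_p=\eta\deg_H(p)$, $\lambda_2(H)\le\eta$ the *expanding case*. Put $h=1+\ln(1+\eta^{-2})$ in the expanding case, and $h=1+\ln(1+n)$ in the general case.

**Lemma 2.2.** *Let $K\ge1$ be rational, and let $E$ be a set of edges of $H$ whose endpoints all have $f_p\ge1$. If $|E|>20KFh$, then in polynomial time we can find $a\in\mathbb Q^X_{\ge0}$ such that the weights $w_e=\min(a_p,a_q)$, for $e=\{p,q\}\in E$, are not all zero, and*

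$$\sum_{e=\{p,q\}\in E}w_e(x_p-x_q)^2\ \ge\ K\min_{c\in\mathbb R}\sum_pf_pa_p(x_p-c)^2\qquad\text{for all }x\in\mathbb R^X.\tag{5}$$

*Proof.* Let $\tau_p=F/f_p$ in the general case and $\tau_p=\eta^{-2}$ in the expanding case. Call $p$ *live* if $a_p>0$. Summing over live vertices and the edges of $E$ between them, define

$$\Psi(a)=\sum_{\{p,q\}}\frac{a_pa_q}{a_p+a_q}\ -\ 8K\sum_pf_pa_p\left(1+\ln\Big(1+\frac{\tau_p}{a_p}\Big)\right).$$

We will show that any violation of (5) gives a direction in which $\Psi$ is strictly convex, and hence can be increased.

Start with $a_p=1$ on the endpoints of $E$ and $a_p=0$ elsewhere. We have $\sum_pf_p(1+\ln(1+\tau_p))\le Fh$; in the general case this is Jensen's inequality. So initially $\Psi\ge|E|/2-8KFh>|E|/10$. We maintain $\sum_pf_pa_p\le F$ and repeat the following steps.

1. While some live $p$ has $a_p<1/20$ or $\sum_{e\ni p}w_e\le8Kf_pa_p$, set $a_p=0$.
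2. If (5) holds, stop. Otherwise take a violating vector $x$ on the live vertices. Shift and scale it so that $\sum f_pa_px_p=0$ and $\|x\|_\infty=1$.
3. Replace each $a_p$ by $a_p(1+tx_p)$, for a small $t$ chosen below.

Step 2 tests whether a rational quadratic form is positive semidefinite, which Gaussian elimination does in polynomial time. Step 3 preserves $\sum f_pa_p$.

*Deletions.* Since $a_pa_q/(a_p+a_q)\le w_e$, a deletion of the second kind in Step 1 does not decrease $\Psi$. Deletions of the first kind lose at most $1/20$ per edge, and each edge is lost only once. Their total cost is at most $|E|/20$.

*Heavy vertices.* Let $x$ be the vector from Step 2. Let $\mathcal E$ be the left side of (5), and put $W=\sum f_pa_px_p^2$. Then $\mathcal E<KW$ and $W\ge1/20$. Let $T=\{p:a_p>\tau_p\}$, and let $W_T$ be the contribution of $T$ to $W$. We claim that

$$W_T\le W/2.\tag{6}$$

In the general case $T$ is empty, because $f_pa_p\le F$.

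In the expanding case, let $U=\{p:a_p\ge1/\eta\}\supseteq T$. Then $\sum_{p\in U}f_p\le\eta F$, so $U$ has at most an $\eta$ fraction of the total degree of $H$. For $y\ge0$ supported on $U$, the eigenvalue bound and Cauchy–Schwarz give

$$2\sum_{\{p,q\}\in E}y_py_q\le\eta\sum_p\deg_H(p)y_p^2+\frac{\big(\sum_p\deg_H(p)y_p\big)^2}{\sum_p\deg_H(p)}\le2\sum_pf_py_p^2 .$$

For $p\in T$, the edges from $p$ to the complement of $U$ have total weight at most $\deg_H(p)/\eta=f_p/\eta^2\le f_pa_p$. By Step 1, the edges from $p$ into $U$ therefore have total weight at least $7Kf_pa_p$.

Keep only the edges inside $U$ in $\mathcal E$, and expand the squares. Bound the cross terms using $w_e\le\sqrt{a_pa_q}$ and the last display, with $y_p=\sqrt{a_p}\,|x_p|$ on $U$. This gives $KW>\mathcal E\ge7KW_T-2W$, and (6) follows since $K\ge1$.

*Progress.* Consider $\Psi$ as a function of $t$ in Step 3. With $\theta=a_p/(a_p+a_q)$, the term of an edge equals

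$$\frac{a_pa_q}{a_p+a_q}\cdot\frac{(1+tx_p)(1+tx_q)}{1+t(\theta x_p+(1-\theta)x_q)}.$$

Its second derivative at $0$ is

$$-2\theta(1-\theta)\frac{a_pa_q}{a_p+a_q}(x_p-x_q)^2\ \ge\ -\tfrac12w_e(x_p-x_q)^2 .$$

The function $g(a)=-a\ln(1+\tau/a)$ has $g''(a)=\tau^2/(a(a+\tau)^2)$. This is always positive, and it is at least $1/(4a)$ when $a\le\tau$. Hence, by (6),

$$\Psi''(0)\ \ge\ -\tfrac12\mathcal E+2K(W-W_T)\ \ge\ \tfrac12KW\ \ge\ \tfrac1{40}.$$

For $|t|\le1/2$, the third derivative of an edge term is $O(a_p+a_q)=O(F)$. That of a vertex term is $O(Kf_pa_p)$, since $|g'''(a)|\le3/a^2$. As $KF\le|E|$, we get $|\Psi'''(t)|=O(|E|^2)$.

Take $\sigma=c_0/|E|^2$ for a small absolute constant $c_0$. By Taylor's theorem, one of the choices $t=\pm\sigma$ increases $\Psi$ by at least $\sigma^2/160$.

*Running time.* We choose the sign by evaluating $\Psi$ to accuracy $|E|^{-C}$, for a large constant $C$. We then round each $a_p$ down to a multiple of $|E|^{-C}$. The partial derivatives of $\Psi$ are $O(|E|)$ while the live weights are at least $1/50$, so each move still gains $\Omega(|E|^{-4})$.

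Since $\Psi\le|E|F\le|E|^2$, there are $O(|E|^6)$ moves. At termination (5) holds and $\Psi>|E|/10-|E|/20>0$, so some edge has positive weight. ∎

**Lemma 2.3.** *Given $V\subseteq\mathcal S$ with $|V|>40Fh/\varepsilon$, in polynomial time we can find a weighting supported on $V$ that is $\varepsilon$-safe for every $B$ with $\deg_B(p)\le f_p$ for all $p$.*

*Proof.* If an edge of $V$ has an endpoint with $f_p<1$, it lies in no such $B$, and we return its indicator vector. Otherwise apply Lemma 2.2 with $E=V$ and $K=2/\varepsilon$. For any $x$, and the minimizing $c$ in (5),

$$\sum_{e=\{p,q\}\in B}w_e(x_p-x_q)^2\le2\sum_pf_pa_p(x_p-c)^2\le\varepsilon\sum_{e=\{p,q\}\in V}w_e(x_p-x_q)^2 .$$

The first inequality uses $w_e\le a_p,a_q$ and the degree bound on $B$. Apply this to $x_p=(A^{1/2}p)_i$ and sum over $i$ to obtain (4). ∎

The next lemma deals with errors that exceed the budgets.

**Lemma 2.4.** *Given an integer $k\ge0$ and $V\subseteq\mathcal S$ with $|V|>d\lceil2k/\varepsilon\rceil$, in polynomial time we can find a weighting supported on $V$ that is $\varepsilon$-safe for every $B$ with $|B|\le k$.*

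*Proof.* The case $k=0$ is trivial. Let $L=\lceil2k/\varepsilon\rceil$. For $j\ge1$, call a list of $jL$ of the vectors $v_e$ *crowded* if its span has dimension at most $j$. Any $dL$ of them form a crowded list. Given a crowded list of length $rL$, we find either the weighting or a shorter crowded list. The latter can happen fewer than $d$ times.

If the span has dimension $r'<r$, then any $r'L$ members form a crowded list; here $r'\ge1$ because the vectors are nonzero. Otherwise, choose coordinates on the span in which the vectors are integral and have polynomial bit length.

Start with $w_e=1$ on the list, and write $\Sigma=\sum w_ev_ev_e^T$. While some $e$ has $w_ev_e^T\Sigma^{-1}v_e>2/L$, halve $w_e$ and sort the list by decreasing weight. If a proper prefix is crowded, restart with it. When the loop ends, we have $w_ev_ev_e^T\preceq(2/L)\Sigma$ for all $e$. This relation does not depend on the coordinates, and summing it over $B$ gives (4).

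It remains to bound the number $t$ of halvings before a restart. Each halving multiplies $\det\Sigma$ by at most $1-1/L$, so $\det\Sigma\le e^{-t/L}\det\Sigma_0$, where $\Sigma_0$ is the initial matrix.

If no proper prefix is crowded, we can pick independent vectors $b_1,\dots,b_r$, with $b_1$ first in the list and $b_{j+1}$ among the first $jL$. The weight of $b_j$ is at least every weight in the $j$-th block of $L$ vectors. So the product of these $r$ weights is at least $(\prod_ew_e)^{1/L}=2^{-t/L}$. By integrality, $\det\Sigma\ge2^{-t/L}$. Hence $t=O(L\log\det\Sigma_0)$. ∎

### 2.3 Algorithmic Implications

**Bounded solutions.** The comparison map $G^*$ may be singular or arbitrarily ill-conditioned. We first show that this does not affect the running time. From now on $\varepsilon=\gamma/10$, and "poly" means polynomial in the input length.

**Lemma 2.5.** *We can compute $\kappa\le2^{\mathrm{poly}}$ with the following property. For every $G^*$ there is $A_0$ with $\kappa^{-1}I\preceq A_0\preceq\kappa I$ that $\sqrt{1+\varepsilon}$-satisfies every constraint satisfied by $G^*$.*

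*Proof.* Let $\delta=\varepsilon/20$. Add a coordinate with unit vector $v_0$, and put $\bar G=G^*\oplus1$ and $|v|=\|\bar Gv\|$. Let $Y$ consist of all coordinate vectors and all nonzero differences of points.

Each satisfied constraint gives $|v|\le c|v'|$ and $|v'|>0$, where $v,v'\in Y$ and $c$ is its value of $u$, $1/\ell$ or $\rho$. Perturb $\bar G$ to make it invertible, while keeping $|v|\le(1+\delta)c|v'|$.

Let $\Lambda\le2^{\mathrm{poly}}$ bound every $1/c$, and also the $\ell_1$ norm of the coordinates of any $v\in Y$ in any basis contained in $Y$. Choose a basis $b_0,\dots,b_d$ greedily: $b_j$ minimizes $|\cdot|$ among the vectors of $Y$ outside the span of the earlier ones. If the last nonzero coordinate of $v\in Y$ has index $j=j(v)$, then $|b_j|\le|v|\le\Lambda|b_j|$.

Put $\Gamma=\Lambda^2/\delta$. Cut the indices into blocks wherever $|b_{j+1}|>\Gamma|b_j|$. Define factors $s_j$, constant on blocks, by $s_0|b_0|=1$ and by $s_{j+1}|b_{j+1}|=\Gamma s_j|b_j|$ at each cut. Then $s_j$ is nonincreasing, while $s_j|b_j|$ is nondecreasing and lies in $[1,\Gamma^d]$.

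Define $G'b_j=s_j\bar Gb_j$. For $j=j(v)$, only earlier blocks contribute to $G'v-s_j\bar Gv$, so

$$\|G'v-s_j\bar Gv\|\le(\Lambda/\Gamma)\,s_j|b_j|\le\delta s_j|v|.$$

Every satisfied constraint has $s_{j(v)}|v|\le(1+\delta)c\,s_{j(v')}|v'|$. This is immediate unless $j(v)$ is in an earlier block than $j(v')$. In that case the ratio of $s_{j(v)}|v|$ to $s_{j(v')}|v'|$ is at most $\Lambda/\Gamma\le c$.

The lengths $\|G'v\|$, for $v\in Y$, lie in $[1/2,\,2\Lambda\Gamma^d]$. So adding a suitable $2^{-\mathrm{poly}}I$ to $G'^TG'$ increases their squares by a factor of at most $1+\delta$. Rescale so that $v_0$ has length one, and let $A_0$ be the restriction to $\mathbb R^d$. Its eigenvalues lie between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. The total loss in squared lengths is at most $(1+\delta)^5/(1-\delta)^2<1+\varepsilon$. ∎

**The algorithm.** Lemmas 2.3 and 2.4 produce different weightings, and neither need be safe for $B_1\cup B_2$. To combine them, we give each $e\in\mathcal S$ an auxiliary variable $z_e$ and split its constraint in two. We consider the linear inequalities

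$$(1-\varepsilon)Q_e(A)\le z_e\qquad(e\in\mathcal S),\tag{7}$$
$$z_e\le\varepsilon Q_e(A)+(1+4\varepsilon)R_e(A)\qquad(e\in\mathcal S),\tag{8}$$
$$Q_e(A)/\ell_e^2\ge1-2\varepsilon\qquad(e\in\mathcal D).\tag{9}$$

> **Algorithm 1.** For each $k_2,k_3\in\{0,\dots,m\}$, run the ellipsoid method on the variables $(A,z)$ for polynomially many steps. At a query, let $V_1,V_2,V_3$ be the sets of constraints for which (7), (8), (9) fail, respectively. Use the first rule that applies.
>
> 1. If $A\not\succeq\kappa^{-1}I$, return a violated inequality $y^TAy\ge\|y\|^2/\kappa$.
> 2. If $|V_1|>40Fh/\varepsilon$, return the sum of (7) over $V_1$, weighted by Lemma 2.3.
> 3. If $|V_2|>d\lceil2k_2/\varepsilon\rceil$, return the sum of (8) over $V_2$, weighted by Lemma 2.4.
> 4. If $|V_3|>k_3/\varepsilon$, return the unweighted sum of (9) over $V_3$.
> 5. Otherwise record $A$ and end this run.
>
> Output the recorded matrix that $(1+\gamma)$-satisfies the most constraints.

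*Proof of Theorem 1.2.* Fix $G^*,B_1,B_2,B_3$, and consider the run with $k_2=|B_2|$ and $k_3=|B_3|$. Take $A_0$ from Lemma 2.5. Let $\mathcal K$ be the set of pairs $(A,z)$ with

$$A_0\preceq A\preceq(1+\varepsilon)A_0,\qquad 0\le z_e-\mathbf 1[e\notin B_1]\,Q_e(A)\le\varepsilon R_e(A_0)\quad(e\in\mathcal S).$$

This set is closed and convex, and lies in a ball of radius $2^{\mathrm{poly}}$. Its projection to symmetric matrices contains a ball of radius $\varepsilon/(2\kappa)$, and its fibers are boxes with sides at least $2^{-\mathrm{poly}}$. So its volume is at least $2^{-\mathrm{poly}}$.

Every returned inequality fails at the query. We check that each one holds on $\mathcal K$. For Rule 1 this is clear.

For Rule 2, the weighting is safe for $B_1$, so

$$\sum_ew_ez_e\ge\sum_{e\notin B_1}w_eQ_e(A)\ge(1-\varepsilon)\sum_ew_eQ_e(A).$$

For Rule 3, we bound $z_e$ in three cases.

- If $e\in B_1$, then $z_e\le\varepsilon R_e(A)$.
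- If $e\in B_2$, then $z_e\le Q_e(A)+\varepsilon R_e(A)$.
- Otherwise $Q_e(A)\le(1+\varepsilon)^2R_e(A_0)$, so $z_e\le(1+4\varepsilon)R_e(A)$.

Hence $\sum w_ez_e\le\sum_{e\in B_2}w_eQ_e(A)+(1+4\varepsilon)\sum w_eR_e(A)$. The weighting is safe for $B_2$, so the weighted sum of (8) holds.

For Rule 4, the constraints in $B_3$ contribute nonnegative terms. Therefore

$$\sum_{e\in V_3}\frac{Q_e(A)}{\ell_e^2}\ge\frac{|V_3|-k_3}{1+\varepsilon}\ge(1-2\varepsilon)|V_3|.$$

By Lemma 2.1, this run records a matrix $A\succ0$ in polynomial time. Every $e\in\mathcal S\setminus(V_1\cup V_2)$ then has

$$Q_e(A)\le\frac{1+4\varepsilon}{1-2\varepsilon}R_e(A)\le(1+\gamma)R_e(A),$$

with $R_e(A)>0$. Every $e\in\mathcal D\setminus V_3$ has $Q_e(A)\ge\ell_e^2/(1+\gamma)$. All these constraints are $(1+\gamma)$-satisfied. The number of other constraints is at most

$$\frac{40Fh}{\varepsilon}+d\left\lceil\frac{2|B_2|}{\varepsilon}\right\rceil+\frac{|B_3|}{\varepsilon}.$$

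This is the claimed bound in both cases. ∎

*Proof of Theorem 1.1.* Let $f_p$ be $\eta$ times the number of constraints that mention $p$. Then $F\le3\eta m$. For a map of local error $\eta$ we can take $B_2=\emptyset$, and we have $|B_3|\le F$. If there are no triplets, then $f_p=\eta\deg_H(p)$. Now apply Theorem 1.2. ∎

**Non-linear features.** The error in Theorem 1.1 does not depend on the dimension or on the positions of the points. It therefore applies unchanged after any injective feature map with polynomially many rational coordinates, such as all monomials up to a fixed degree.

**Connectivity certificates.** Parter and Tzalik [13] proved that every simple graph has a subgraph with $O(fn\log(n/f))$ edges that preserves connectivity under every set of edge faults of maximum degree $f$, and that this size is optimal. Their construction is not efficient.

Lemma 2.3 attains this size in polynomial time. For $f+1\le(n-1)/2$, use affinely independent points, $H=K_n$, budgets $f+1$ and $\varepsilon=1/2$. While the current graph has too many edges, compute a safe weighting of it and delete one edge $e$ of positive weight. Suppose that removing $e$ and a fault set $B$ separated the endpoints of $e$. Then the indicator of one endpoint's component would contradict safety for $B\cup\{e\}$.

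## 3 Lower Bounds

We first construct a hard system of linear forms, and then turn it into point sets in three ways.

### 3.1 A Hard System of Linear Forms

A Label Cover instance consists of a bipartite multigraph, an alphabet $\Sigma=\{1,\dots,|\Sigma|\}$, and a possibly partial map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(s,t)$. Its value is the largest fraction of edges for which a labeling has $\pi_e(\text{label of }s)=\text{label of }t$.

Dinur and Steurer [21, Corollary 1.4] proved the following. For every constant $c'$, it is NP-hard to distinguish value $1$ from value at most $1/\log^{c'}N$, where $N$ bounds the sizes of the instance and the alphabet. Edge weights, if present, can be replaced by parallel edges with negligible loss.

**Lemma 3.1.** *Fix $\delta,c>0$. Take such an instance with $c'=c+1$ and $N$ large, and a power of two $k\le\log^cN$. In polynomial time we can either certify that the value is not $1$, or compute nonzero vectors $v_0,v_{g,i}\in\mathbb Q^D$, for $g\in[M]$ and $i\in[k]$, with $M\le N^5$ and the following properties.*

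- *(Yes) If the value is $1$, there is $\varphi\in\{0,1\}^D$ with $\langle\varphi,v_0\rangle=1$ such that, for each $g$, at most one $i$ has $\langle\varphi,v_{g,i}\rangle\ne0$.*
- *(No) If the value is at most $1/\log^{c+1}N$, then every $\varphi\in\mathbb R^D$ with $\langle\varphi,v_0\rangle\ne0$ is orthogonal to at most a $\delta$ fraction of the $v_{g,i}$.*

*Proof.* Let $Z$ be the solution space of the homogeneous system

$$\sum_ax_{s,a}=x_0\ \text{ for each vertex }s,\qquad\sum_{a:\pi_e(a)=b}x_{s,a}=x_{t,b}\ \text{ for each }e=(s,t),\ b\in\Sigma.$$

Use a set of free variables as coordinates on $Z$, so that linear forms on $Z$ become rational vectors. Let $v_0$ be the form $x_0$. The indicator of a perfect labeling, with $x_0=1$, lies in $Z$. So if $v_0=0$, the value is not $1$.

An index $g=(e,\chi,\theta)$ consists of an edge $e=(s,t)$, a map $\chi:\Sigma\to[k]$ from a pairwise independent family of size $O(N^2)$, and an integer $1\le\theta\le\lceil2|\Sigma|/\delta\rceil$. Let $v_{g,i}$ be the form

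$$\sum_{a:\chi(a)=i}\theta^ax_{s,a}.$$

The indicator of a perfect labeling gives (Yes).

For (No), take $x\in Z$ with $x_0\ne0$. Each set $L_s=\{a:x_{s,a}\ne0\}$ is nonempty. Give each right vertex $t$ a label from $L_t$, and each left vertex $s$ a uniformly random label from $L_s$. By the equations, the edge $(s,t)$ is satisfied with probability at least $1/|L_s|$. Hence $\mathbb E_e[1/|L_s|]\le1/\log^{c+1}N$.

By Chebyshev's inequality, $\chi^{-1}(i)$ misses $L_s$ with probability at most $k/|L_s|$. If it meets $L_s$, the form is a nonzero polynomial in $\theta$, which vanishes for at most a $\delta/2$ fraction of the values of $\theta$. So the fraction of vanishing forms is at most $1/\log N+\delta/2\le\delta$.

Finally, replace any zero $v_{g,i}$ by the unit vector of a new coordinate. This preserves both properties. ∎

In the No case, every collection $J$ of more than a $\delta$ fraction of the $v_{g,i}$ has $v_0$ in its span. By Cramer's rule, we can compute $\Lambda\le2^{\mathrm{poly}(N)}$ such that, for all such $J$ and all $G$,

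$$\|Gv_0\|\le\Lambda\max_{v\in J}\|Gv\|.\tag{10}$$

### 3.2 The Reductions

We prove each part with $O(\delta)$ in place of $\delta$, which suffices. In (a) and (b) we put $\ell=1$ and $\alpha=2^n$, and the map for the Yes case is the rank-one map $x\mapsto\langle\varphi,x\rangle$.

*Proof of Theorem 1.3(a).* Take $3\log_2N\le k<6\log_2N$. For each $g$, form a translate of the set of all subset sums of the $2k$ vectors

$$c_1v_{g,1},\ \dots,\ c_kv_{g,k},\ c_{k+1}v_0,\ \dots,\ c_{2k}v_0 .$$

Choose the positive integers $c_j$, and translations by integer multiples of $v_0$, one at a time so that all points are distinct. Each choice has only polynomially many forbidden values, so all the $c_j$ are at most some $C\le\mathrm{poly}(N)$.

The constraints are the edges of these $2k$-dimensional cubes. The first $k$ directions are labeled similar, and the others dissimilar. Put $u=1/(2C\Lambda\alpha^2)$. There are $n=M4^k\le\mathrm{poly}(N)$ points, and $\log_2n\le4k$.

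In the Yes case, at most one of the $2k$ constraints at each point is violated. The local error is at most $1/(2k)\le2/\log_2n$.

In the No case, suppose that more than a $\delta$ fraction of the similarity constraints are $\alpha$-satisfied. Then (10) gives $C\|Gv_0\|\le C\Lambda\alpha u<1/\alpha$, so no dissimilarity constraint is $\alpha$-satisfied. Hence at most a $(1+\delta)/2$ fraction of all constraints can be $\alpha$-satisfied. ∎

The bound $O(\eta\log n)$ is also tight at smaller noise rates. Take the Cartesian product of this instance with a clique of $R\le\mathrm{poly}(N)$ mutually similar points on a new axis. The local error in the Yes case becomes $\eta=1/(2k+R-1)$. The violated fraction in the No case is at least $(1-\delta)k\eta=\Omega(\eta\log n)$.

*Proof of Theorem 1.3(b).* Take $k=\Theta(\log^{c+1}N)$. Let $P$ contain $\lceil1/\delta\rceil$ positive integer multiples of each $v_{g,i}$, chosen greedily to be distinct. Choose $t=Cv_0$, for a positive integer $C\le\mathrm{poly}(N)$, so that $P+t$ is disjoint from $P$. The two classes are $P$ and $P+t$. Choose $u$ with polynomially many bits so that $\alpha u(1+2C\Lambda)<1/\alpha$.

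In the Yes case, delete the points that come from vectors with $\langle\varphi,v_{g,i}\rangle\ne0$. There are at most $n/k\le n/\log^cn$ of them. The rest of the two classes map to $0$ and to $C$, respectively.

In the No case, first suppose that every $p\in P$ has at most $2\delta|P|$ points of $P$ within $G$-distance $\alpha u$. Then the $\alpha$-satisfied fraction is at most $1/2+\delta+o(1)$.

Otherwise, for some $p$, more than a $\delta$ fraction of the $v_{g,i}$ have two multiples within $\alpha u$ of $p$. These vectors have $\|Gv_{g,i}\|\le2\alpha u$, so (10) gives $\|Gt\|\le2C\Lambda\alpha u$. Thus every pair $\{q,q+t\}$ fails.

Moreover, if the similar pairs $\{q,q'\}$ and $\{q+t,q'+t\}$, which have equal lengths, are $\alpha$-satisfied, then the dissimilar pairs $\{q,q'+t\}$ and $\{q+t,q'\}$ are not. So at most half of the constraints are $\alpha$-satisfied. ∎

*Proof of Theorem 1.3(c).* Take $k=\Theta(\log^{c+1}N)$ and $\beta=1/(4D)$, and work in $\mathbb R^k\oplus(\mathbb R^D)^k$. In the first summand, use the points $\pm e_1,\dots,\pm e_k$. In the second, use the points

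$$b=\big(v_0+\theta^rv_{g,r+s}\big)_{r=1}^k,\qquad g\in[M],\quad s\in[k],\quad1\le\theta\le\lceil k/\delta\rceil,$$

where $r+s$ is taken modulo $k$.

For each $i$ and each $(g,s,\theta)$, require the squared distance between $\pm e_i$ and $b$ to equal $1+\|b\|^2\mp2\beta$. This takes two similarity and two dissimilarity constraints. Coinciding points are merged, and their constraints are kept. The graph $H$ is bipartite with a biadjacency matrix of rank one, so $\lambda_2(H)\le0$.

In the Yes case, let $\varphi_i$ be a copy of $\varphi$ in block $i$, and put

$$A^*=I+\beta\sum_i(e_i\varphi_i^T+\varphi_ie_i^T)\succeq0.$$

The four constraints of $(i,b)$ hold whenever $\langle\varphi,v_{g,i+s}\rangle=0$. For fixed $(g,s,\theta)$, this fails for at most one $i$. For fixed $(i,g,\theta)$, it fails for at most one $s$. So the local error is at most $1/k\le1/\log^cn$.

In the No case, fix $A$ and $i$. If all four constraints of $(i,b)$ hold, subtracting the two equalities gives $e_i^TAb=\beta$. Let $\psi_1,\dots,\psi_k$ be the blocks of $Ae_i/\beta$ in the second summand. The condition reads

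$$\sum_r\langle\psi_r,v_0\rangle+\sum_r\theta^r\langle\psi_r,v_{g,r+s}\rangle=1 .$$

For this to be an identity in $\theta$, some $r$ must have $\langle\psi_r,v_0\rangle\ne0$. Fix such an $r$, which depends only on $A$ and $i$. An identity also requires $\langle\psi_r,v_{g,r+s}\rangle=0$, which holds for at most a $\delta$ fraction of the pairs $(g,s)$.

For every other pair, the equation holds for at most $k$ values of $\theta$. Hence at least a $(1-2\delta)/4$ fraction of the constraints are violated. ∎

## 4 Conclusions

Adversarial label noise can be handled in polynomial time in any dimension, provided that it is spread over the points and that a small distortion is allowed. On general constraint graphs, the tolerable rate is $\Theta(1/\log n)$ unless P = NP. When all pairs are labeled, a constant rate is tolerable, whereas a vanishing fraction of poisoned points already makes the problem NP-hard. Corrupted labels and poisoned points thus have very different complexity.

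Several questions remain. We do not know whether the factor $1/\gamma$ is optimal. Theorem 1.3(b) shows only that the factor $d$ in Theorem 1.2 cannot be replaced by a polylogarithm of $n$. Our running time is a polynomial of high degree, and a nearly linear-time version of Lemma 2.2 would be a first step towards a practical algorithm. Finally, our method needs a convex set of achievable squared distances, so it leaves open the question of [1] on small neural networks.
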